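# Identifying Compact Weighted Submanifolds under Unknown Analytic Radial Noise on Generic Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent variable models for manifold-valued data describe each observation as a point of a weighted submanifold, displaced by noise. Miolane and Holmes proposed to measure the recovery of this submanifold in Wasserstein distance, and observed that variational autoencoders fail to recover it at a fixed noise level. We ask whether any method can. On every connected manifold of dimension $D\geq2$, we prove that the answer is positive for a generic complete metric in the Whitney $C^\infty$ topology. For such a metric, the law of the data determines both the weighted submanifold and the noise, among compact submanifolds of dimension $1$ to $D-1$ with bounded weights and radial noise laws with nonconstant analytic profile. There is no restriction on the noise level, the topology of the submanifold, or its position relative to cut loci. We deduce a strongly consistent estimator when the manifold is compact, or when the noise is Riemannian Gaussian with unknown variance and finite normalizing constants. Genericity cannot be dropped: with unknown noise, identifiability fails on Euclidean spaces, spheres and hyperbolic spaces.

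## 1. Introduction

Submanifold learning seeks a low-dimensional structure within data that lie on a known manifold $M$, such as brain connectomes in the cone of symmetric positive definite (SPD) matrices. The Riemannian variational autoencoder (rVAE) of Miolane and Holmes [1] makes this goal precise. A point is drawn from a probability measure $\nu$ on a submanifold, and is observed through Riemannian Gaussian noise [2]. An estimator is consistent if it converges to $\nu$ in the 2-Wasserstein distance.

The experiments of [1] indicate that rVAE is inconsistent when the noise does not vanish. They lead its authors to question whether the submanifold remains a meaningful object under large noise. This is a question of identifiability. If two submanifolds produce the same data, possibly with different noises, no training procedure can tell them apart.

On a symmetric space, adding noise is a convolution, and harmonic analysis applies. A general manifold has no convolution theorem, and its noise kernel is singular along a cut locus that can be very irregular. This paper develops a method for that setting.

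### 1.1 Related Work

We compare earlier results through three questions:

- Does the result require symmetries of the ambient space?
- May the noise be unknown?
- Is the latent distribution itself recovered?

#### 1.1.1 Euclidean and Symmetric Spaces

Genovese et al. [3] estimate submanifolds of $\mathbb R^D$ under known Gaussian noise. Gassiat et al. [4] and Capitao-Miniconi et al. [5] allow unknown noise in $\mathbb R^D$, provided that it has independent components and that the signal satisfies a dependence condition. Deconvolution with known noise is available on spheres [6] and on the hyperbolic plane [7]. These results rest on Fourier transforms.

#### 1.1.2 General Riemannian Manifolds

Jaffe, Santoro and Sen [8] study Riemannian Gaussian mixtures with known variance on arbitrary compact manifolds. Their denoiser is computed from the data density and does not require the latent distribution. They identify the cut locus as a main difficulty. The geodesic Gaussian kernel also behaves poorly as a kernel: it is never positive definite on the circle [9], and the squared geodesic cost need not give identifiability in transport-based generative models [10].

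Generic injectivity theorems are known for geodesic and Radon transforms [11, 12]. They establish injectivity in the analytic case and extend it by a stability estimate. That route is unavailable here, since analytic metrics provide counterexamples.

### 1.2 Contribution and Outline

Section 2 sets up the model. Section 3 states the identifiability theorem for generic metrics, and Section 4 derives a consistent estimator. Section 5 compares these results with the manifolds used in [1]. The supplementary materials prove the main theorem. The principal difficulty is to detect a perturbation of the metric that is small in $C^\infty$, against the much stronger singularities created by the cut locus.

## 2. Generative Model

Throughout, $M$ is a connected smooth manifold without boundary, of dimension $D\geq2$. For a complete metric $g$, we write $d_g$ or $d$ for the distance and $dx$ for the volume element. A set is *null* if it has Lebesgue measure zero in charts.

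### 2.1 Weighted submanifolds

**Definition 1 (Weighted submanifold).** A *piece* is a pair $(f,\omega)$, where $f:[0,1]^L\to M$ is an immersion with Lipschitz differential, $1\leq L\leq D-1$, and $\omega\geq0$ is a bounded measurable function on $[0,1]^L$. An *admissible measure* is a finite sum of measures $f_*(\omega\,dt)$. Its *carrier* is the union of the images of its pieces. A *weighted submanifold* is an admissible probability measure.

By a partition of unity, this includes every compact $C^2$ submanifold of dimension $1$ to $D-1$, with or without boundary, equipped with a bounded density. Intersections and components of different dimensions are allowed.

### 2.2 Noise model

**Definition 2 (Noise profile).** A *profile* is a real-analytic function $k$ on an open interval containing the range of $d$. It is a *noise profile* if it is positive and nonconstant on that range, and if

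$$C_k(y)=\int_M k(d(x,y))\,dx<\infty\qquad\text{for all }y\in M.$$

The data generated by $\nu$ and $k$ have the continuous density

$$p_{\nu,k}(x)=\int_M\frac{k(d(x,y))}{C_k(y)}\,d\nu(y).$$

### 2.3 Link to rVAE

The Riemannian Gaussian has profile $k_\sigma(r)=e^{-r^2/2\sigma^2}$. The model therefore contains the rVAE model with a smooth immersive decoder, $L<D$, and a truncated Gaussian prior. It also contains Laplace and Student-type noise whenever these are normalizable. The submanifold need not lie in the bijectivity domain of any exponential map.

## 3. Identifiability of Weighted Submanifolds

### 3.1 Main result

Let $\mathcal G$ be the set of complete smooth metrics on $M$, with the strong (Whitney) $C^\infty$ topology. For compact $M$ this is the usual $C^\infty$ topology. The space $\mathcal G$ is a Baire space [13, Ch. 2], so its residual subsets are dense.

**Theorem 1.** *There is a residual set $\mathcal G_*\subset\mathcal G$ such that every $g\in\mathcal G_*$ has the following property. Let $k_1,k_2$ be nonconstant profiles and $\nu_1,\nu_2$ nonzero admissible measures. If*

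$$\int k_1(d_g(x,y))\,d\nu_1(y)=\int k_2(d_g(x,y))\,d\nu_2(y)\qquad\text{for all }x\in M,$$

*then $k_1=ck_2$ and $\nu_2=c\nu_1$ for some $c>0$.*

*Proof.* See Sections A to D of the supplementary materials. ∎

**Corollary 2.** *Let $g\in\mathcal G_*$. If two weighted submanifolds and two noise profiles satisfy $p_{\nu_1,k_1}=p_{\nu_2,k_2}$, then $\nu_1=\nu_2$ and the two noise laws coincide. In particular, Riemannian Gaussian data determine $(\nu,\sigma)$ for every $\sigma>0$.*

*Proof.* Each $C_{k_a}$ is bounded away from zero on compact sets, so $\nu_a/C_{k_a}$ is admissible. Theorem 1 gives $k_1=ck_2$ and $\nu_2/C_{k_2}=c\nu_1/C_{k_1}$. Since $C_{k_1}=cC_{k_2}$, we obtain $\nu_1=\nu_2$. ∎

### 3.2 Strategy of the proof

A small bump in the metric near $x$ lengthens a path starting there by an amount that depends on its direction. The fine structure of the data near the bump therefore records the directions in which the submanifold is seen from $x$. Section B shows that these directions determine both the submanifold and the profile.

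The bump must be small in $C^\infty$, so the cut locus could hide its effect. Section C shows that, for an analytic background metric, the cut locus contributes only at a null set of positions and frequencies. This is where positive codimension is essential. Section D places finitely many bumps that separate a whole compact class of models, and Baire's theorem concludes.

### 3.3 An important remark

One set $\mathcal G_*$ serves all submanifolds and all profiles. Since negative sectional curvature is an open condition in $\mathcal G$, the theorem also applies to generic negatively curved metrics. It does not exhibit a particular metric in $\mathcal G_*$, and it gives no rate of convergence.

## 4. Consistent Submanifold Learning

We write $d_2$ for the 2-Wasserstein distance. The following result gives consistency in the sense of [1], with almost sure convergence.

**Theorem 3.** *Let $g\in\mathcal G_*$, and assume one of the following:*

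1. *$M$ is compact, and the noise profile is unknown.*
2. *The noise is Riemannian Gaussian with unknown $\sigma$, and $C_{k_\sigma}$ is finite for all $\sigma>0$.*

*There is an estimator $\hat\nu_n$, depending only on $g$ and on $n$ independent observations, such that $d_2(\hat\nu_n,\nu)\to0$ almost surely for every weighted submanifold $\nu$ and every such noise.*

*Proof.* Section A defines compact classes $\mathcal A_j$ that exhaust the admissible measures. Let $\Theta_j$ consist of the pairs $(\nu,k)$ with $\nu\in\mathcal A_j$ of mass one and with the following bounds. In case 1, require

$$k\geq1/j,\qquad \max k-\min k\geq1/j,\qquad |k^{(m)}|\leq j^{m+1}m!\quad(m\geq0)$$

on $[0,\operatorname{diam}M]$. In case 2, require $\sigma\in[1/j,j]$. These compact sets exhaust the model. By dominated convergence, the data law is weakly continuous on each of them.

Choose continuous functions $\varphi_l$, with $|\varphi_l|\leq1$, that separate probability measures. Put

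$$\Delta(P,P')=\sum_{l\geq1}2^{-l}\Big|\int\varphi_l\,d(P-P')\Big|.$$

Let $P_n$ be the empirical measure. Take the least $j$ for which $\Theta_j$ contains a data law within distance $n^{-1/3}$ of $P_n$, and select measurably a closest element $(\hat\nu_n,\hat k_n)$ of $\Theta_j$. If there is no such $j$, return a fixed value.

For the true law $P$, we have $\mathbb E\Delta(P_n,P)\leq n^{-1/2}$. The bounded differences inequality and the Borel–Cantelli lemma give $\Delta(P_n,P)\leq n^{-1/3}$ eventually, almost surely. The estimates then stay in a finite union of the sets $\Theta_j$, and each limit point has data law $P$. By Corollary 2, $\hat\nu_n\to\nu$ weakly. The supports stay in a compact set, so the convergence holds in $d_2$. ∎

## 5. Comparison with Symmetric Manifolds

### 5.1 Genericity cannot be dropped

**Proposition 4.**

1. *On $\mathbb R^D$, $S^D$ and $H^D$, two disjoint geodesic spheres with uniform weights generate the same data under suitable noise profiles.*
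2. *On the flat torus $(\mathbb R/2\pi\mathbb Z)^D$, there are arbitrarily small $\sigma$ for which two mutually singular weighted submanifolds generate the same data under the same Gaussian noise $k_\sigma$.*

*Proof.* (1) Let $k(r)$ be $e^{-r^2}$, $e^{\cos r}$ and $e^{-\cosh r}$ respectively. Let $k^{[a]}(d(x,y))$ be the mean of $k(d(x,\cdot))$ over the sphere of radius $a$ about $y$. By the law of cosines, $k^{[a]}$ is analytic. For small $a$ it is a noise profile, with the same normalizing constant as $k$. Let $\nu_a$ be uniform on the sphere of radius $a$ about a fixed point. Spherical mean operators commute on these spaces, so $p_{\nu_a,k^{[b]}}=p_{\nu_b,k^{[a]}}$.

(2) We use the sign change of Fourier coefficients that underlies [9]. Two integrations by parts give

$$c_m(\sigma):=\int_{-\pi}^{\pi}k_\sigma(t)\cos(mt)\,dt=\frac{2(-1)^mk_\sigma'(\pi)}{m^2}+o(m^{-2}).$$

Given $\sigma_0$, fix a large even $m$ with $c_m(\sigma_0)<0$. Since $c_m(\sigma)>0$ for small $\sigma$, it vanishes at some $\sigma<\sigma_0$. On a coordinate circle, take the weights $\frac12(\cos mt)_+$ and $\frac12(\cos mt)_-$. The kernel factorizes over the coordinates, so the difference of the data densities is a multiple of $c_m(\sigma)$. ∎

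### 5.2 Gaussian noise on the standard manifolds

For completeness, we record what classical tools give when the noise is known to be Gaussian.

**Proposition 5.** *On a simply connected symmetric space of nonpositive curvature, Riemannian Gaussian data determine $\sigma$ and the weighted submanifold. On $S^D$, they determine the weighted submanifold when $\sigma$ is known.*

The first case includes SPD matrices with the Log-Euclidean or affine-invariant metric.

*Proof.* In the first case, compactness of the support gives $\log p(x)/d(x,o)^2\to-1/2\sigma^2$ at infinity, for any fixed $o$. This identifies $\sigma$. The spherical transform of $k_\sigma$ is nonzero near the origin. Hence the Fourier–Helgason transform of $\nu_1-\nu_2$ vanishes there. This transform is entire in the spectral parameter and is injective [14], so $\nu_1=\nu_2$.

On the sphere, composing with the antipodal map gives the kernel $k_\sigma(\pi-d)$. It is smooth off the diagonal. Near the diagonal it equals $\alpha(d^2)+d\,\beta(d^2)$, with $\alpha,\beta$ smooth and $\beta(0)=-k_\sigma'(\pi)\neq0$. It thus defines an elliptic pseudodifferential operator of order $-D-1$. By elliptic regularity, $\nu_1-\nu_2$ is smooth. Its support is null, so it vanishes. ∎

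## 6. Conclusion

On a generic Riemannian manifold, a compact weighted submanifold of positive dimension and codimension remains a well-defined statistical target at every noise level, even when the analytic noise profile is unknown. Under the assumptions of Theorem 3, it can be learned consistently. Rates of convergence, efficient algorithms, and latent distributions with atoms or full-dimensional parts are not treated here.

# Supplementary Materials

## A. Elements of Riemannian Geometry and Reduction

### A.1 Geodesics and cut loci

We use the following standard facts for a complete metric [15]. For a unit vector $v$, let $\gamma_v$ be its geodesic and $\tau(v)\in(0,\infty]$ its cut time, which is continuous in $v$. The volume element in polar coordinates is $J(v,r)\,dr\,dv$ for $0<r<\tau(v)$. In this range,

$$J>0,\qquad J(v,r)=J(-\dot\gamma_v(r),r),\qquad J(v,r)\sim r^{D-1}\ \text{ as }r\to0.$$

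Write $\operatorname{Cut}^*(x)=\operatorname{Cut}(x)\cup\{x\}$. This set is null, and the relation $y\in\operatorname{Cut}^*(x)$ is closed and symmetric. Outside this relation, let $u(x,y)\in T_xM$ be the unit initial vector of the unique minimizing geodesic from $x$ to $y$. The map $u$ is smooth. The kernel of its differential in $y$ is the line tangent to that geodesic.

We fix an analytic structure on $M$. Analytic metrics are dense in $\mathcal G$ by the analytic approximation theorem [13, §2.5]. We also fix a proper embedding of $M$ in a Euclidean space, whose norm is written $|\cdot|$.

### A.2 Compact classes

Let $\mathcal A_j$ be the space of lists of $j$ pieces satisfying

$$|f|,\ |df|,\ \operatorname{Lip}(df)\leq j,\qquad |df\cdot v|\geq|v|/j,\qquad 0\leq\omega\leq j.$$

It is compact and metrizable for $C^1$ convergence of $f$ and weak-* convergence of $\omega$. The associated measure varies continuously in the weak topology, and its carrier in the Hausdorff distance. Every admissible measure comes from some $\mathcal A_j$, after adding pieces of weight zero. Fix a relatively compact open set $U=U_j$ containing the compact union of all carriers from $\mathcal A_j$.

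For rational $R>0$ and an integer $l$, let $\mathcal K_{R,l}$ be the set of functions on $[0,R]$ with $|k^{(m)}|\leq l^{m+1}m!$ for all $m\geq0$. These functions are analytic and form a compact subset of $C^\infty$.

A *configuration* is an element $\theta=(k_1,k_2,\nu_1,\nu_2)$ of $\mathcal K_{R,l}^2\times\mathcal A_j^2$. Let $S_\theta$ be the union of its carriers. We call $\theta$ *trivial* if $k_1'\otimes\nu_1=k_2'\otimes\nu_2$. On the open set of metrics $\mathcal G_{U,R}=\{g:\operatorname{diam}_gU<R\}$, define

$$P^g_\theta(x)=\int k_1(d_g(x,y))\,d\nu_1(y)-\int k_2(d_g(x,y))\,d\nu_2(y),\qquad x\in U.$$

**Proposition 6.** *For every compact set $\mathcal C$ of nontrivial configurations, the set*

$$\mathcal F(\mathcal C)=\{g\in\mathcal G_{U,R}:\ P^g_\theta\equiv0\text{ on }U\text{ for some }\theta\in\mathcal C\}$$

*is nowhere dense in $\mathcal G$.*

*Proof of Theorem 1 from Proposition 6.* Triviality is a closed condition. For each $(j,R,l)$, the nontrivial configurations are therefore a countable union of compact sets $\mathcal C$. Let $\mathcal G_*$ be the complement of the union of the resulting countably many sets $\mathcal F(\mathcal C)$.

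Given $g\in\mathcal G_*$ and $k_a,\nu_a$ as in the theorem, choose $j$, then $R>\operatorname{diam}_gU_j$, then $l$, so that they form a configuration. It must be trivial. Thus $\nu_2=c\nu_1$ and $k_1'=ck_2'$ for some $c>0$, and the latter identity extends to the range of $d$ by analyticity. The assumed equality of integrals forces the constant $k_1-ck_2$ to vanish. ∎

## B. Recovering a Configuration from Directions

Fix $g\in\mathcal G_{U,R}$. For $x\in U$, define a signed measure on the unit sphere of $T_xM$ by

$$m_{x,\theta}=u(x,\cdot)_*\big[k_1'(d(x,\cdot))\,\nu_1-k_2'(d(x,\cdot))\,\nu_2\big],$$

after discarding $\operatorname{Cut}^*(x)$.

### B.1 Directions separate signal and noise

**Lemma 7.** *If $m_{x,\theta}=0$ for almost every $x\in U$, then $\theta$ is trivial.*

*Proof.* We use a backprojection, as for the normal operator of the geodesic ray transform [11].

Write $S=S_\theta$. Choose $\ell>0$ such that the $3\ell$-neighborhood of $S$ lies in $U$ and the injectivity radius exceeds $3\ell$ on $U$. Let $V$ be the open $\ell$-neighborhood of $S$. For nonzero $\chi\in C_c^\infty((0,\ell))$ and $\varphi\in C_c(V)$, put

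$$\Phi(x,u)=\int\frac{\chi(r)}{J(u,r)}\,\varphi(\gamma_u(r))\,dr.$$

This function vanishes for $x\notin U$. For $y\in S$ and smooth $k$, use polar coordinates $x=\gamma_v(t)$ about $y$ and substitute $s=t-r$. The symmetry of $J$ gives

$$\int k'(d(x,y))\,\Phi(x,u(x,y))\,dx=\iint\varphi(\gamma_v(s))\,W(v,s)\,ds\,dv,$$

where, for $\gamma_v(s)\in V$,

$$W(v,s)=\int\chi(r)\,k'(s+r)\,\frac{J(v,s+r)}{J(\dot\gamma_v(s),r)}\,\mathbf 1_{\{0<s+r<\tau(v)\}}\,dr.$$

The function $W$ is bounded. It vanishes unless $-\ell<s<\tau(v)-r_0$, where $r_0=\min\operatorname{supp}\chi>0$. It tends uniformly to $\int\chi k'$ as $s\to0$.

Replace $(v,s)$ by $(-v,-s)$ when $s<0$. The double integral becomes $\int\varphi(z)\kappa_k(y,z)\,dz$, with

$$\kappa_k(y,\gamma_v(s))=\frac{W(v,s)+W(-v,-s)}{J(v,s)},\qquad 0<s<\tau(v).$$

The numerator vanishes for $s>\tau(v)-r_0$. By compactness, $J(v,s)/s^{D-1}$ is bounded away from zero for $y\in S$ and $0<s\leq\min(R,\tau(v)-r_0)$. Consequently, if $\int\chi k'=1$, then

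$$d(y,z)^{1-D}-C\leq\kappa_k(y,z)\leq C\,d(y,z)^{1-D}\tag{1}$$

for $y\in S$ and almost every $z\in V$. Integrating $\Phi(x,\cdot)$ against $m_{x,\theta}$, and then over $x$, gives

$$\iint\varphi(z)\kappa_{k_1}(y,z)\,dz\,d\nu_1(y)=\iint\varphi(z)\kappa_{k_2}(y,z)\,dz\,d\nu_2(y).\tag{2}$$

Take for $\varphi$ a nonnegative bump of integral one, radius $\varepsilon$ and height $O(\varepsilon^{-D})$ about a point $y_0\in S$. Then $\int\varphi(z)d(y,z)^{1-D}dz$ is comparable to $(|y-y_0|+\varepsilon)^{1-D}$. For a finite positive measure $\mu$ on $S$, set

$$I_\varepsilon(\mu)=\int(|y-y_0|+\varepsilon)^{1-D}d\mu(y)=(D-1)\int_0^\infty\frac{\mu(B(y_0,r))}{(r+\varepsilon)^D}\,dr,$$

with Euclidean balls. The set $S$ has finite $(D-1)$-dimensional Hausdorff measure. It therefore carries no nonzero measure of finite $(D-1)$-energy [16, Thm. 8.7]. It follows that $I_\varepsilon(\mu)\to\infty$ as $\varepsilon\to0$, for $\mu$-almost every $y_0$. Otherwise, restricting $\mu$ to a set where its potential is bounded would give such a measure.

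*Case 1: $k_1'$ and $k_2'$ are linearly independent.* By analyticity they are independent on $(0,\ell)$. Choose $\chi$ with $\int\chi k_1'=1$ and $\int\chi k_2'=-1$. Applying (1) to $k_1$ and $-k_2$ in (2) shows that $I_\varepsilon(\nu_1+\nu_2)$ stays bounded. Hence $\nu_1=\nu_2=0$, and $\theta$ is trivial.

*Case 2: $k_a'=c_ak'$ with $k'$ analytic and nonzero.* Choose $\chi$ with $\int\chi k'=1$, and let $\mu^+-\mu^-$ be the Jordan decomposition of $c_1\nu_1-c_2\nu_2$. Equations (1) and (2) give

$$I_\varepsilon(\mu^+)\leq C\,I_\varepsilon(\mu^-)+C.$$

By the Besicovitch differentiation theorem, $\mu^-(B(y_0,r))/\mu^+(B(y_0,r))\to0$ for $\mu^+$-almost every $y_0$. At such a point, $I_\varepsilon(\mu^-)\leq\eta I_\varepsilon(\mu^+)+C_\eta$ for every $\eta>0$. Thus $I_\varepsilon(\mu^+)$ stays bounded, and $\mu^+=0$. The same argument gives $\mu^-=0$, so $\theta$ is trivial. ∎

### B.2 Regular viewpoints

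For a piece $(f,\omega)$, call a parameter $t$ *bad for $x$* if $f(t)\in\operatorname{Cut}^*(x)$, or if the differential of $u(x,f(\cdot))$ vanishes at $t$. Let $b(x,\theta)$ be $j$ times the Lebesgue measure of the bad parameters, summed over all pieces of $\theta$.

**Lemma 8.** *The function $b$ is upper semicontinuous. For each $\theta$, it vanishes at almost every $x$. If $b(x,\theta)=0$, then in orthonormal coordinates on $T_xM$ the measure $m=m_{x,\theta}$ satisfies:*

**(AC)** *For almost every $\zeta\in\mathbb C^D$, the image of $|m|$ under $u\mapsto\arg(\zeta\cdot u)$ is absolutely continuous.*

*Proof.* Being bad is a closed condition on $(x,t,f)$ in the $C^1$ topology. The reverse Fatou lemma gives upper semicontinuity.

A fixed $t$ can be bad only for $x$ in $\operatorname{Cut}^*(f(t))$ or on the complete geodesic tangent to $\partial_1f(t)$. These sets are null because $D\geq2$. Fubini's theorem gives the second claim.

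At a parameter that is not bad, some partial derivative $u'$ of $u(x,f(t))$ is nonzero and orthogonal to $u$. The corresponding derivative of the argument is $\operatorname{Im}\big((\zeta\cdot u')/(\zeta\cdot u)\big)$, which is nonzero for almost every $\zeta$. By Fubini's theorem, for almost every $\zeta$ the argument is a $C^1$ submersion at almost every $t$. It then maps Lebesgue measure to an absolutely continuous measure. ∎

### B.3 Almost all frequencies suffice

**Lemma 9.** *Let $m$ be a finite signed measure on $S^{D-1}$ satisfying (AC). Let $\Omega\subset\mathbb R^D\setminus\{0\}$ be open, of full measure, and invariant under multiplication by nonzero reals. If*

$$\iint_0^\infty\psi(ru)\,dr\,dm(u)=0\qquad\text{whenever }\hat\psi\in C_c^\infty(\Omega),$$

*then $m=0$.*

*Proof.* By Fubini's theorem, almost every $\zeta$ satisfies $\int|\zeta\cdot u|^{-1}d|m|(u)<\infty$ and makes the open symmetric cone

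$$\Omega_\zeta=\{\eta\in\mathbb R^2:\ \eta_1\operatorname{Re}\zeta+\eta_2\operatorname{Im}\zeta\in\Omega\}$$

of full measure. Fix such a $\zeta$ for which (AC) also holds. Let $F\in L^1(S^1)$ be the density of the image of $|\zeta\cdot u|^{-1}m$ under the argument.

Identify $\mathbb R^2$ with $\mathbb C$, and let $\hat\psi_0\in C_c^\infty(\Omega_\zeta)$. Choose $\chi$ on $\mathbb R^D$ with $\chi(0)=1$ and $\hat\chi\in C_c^\infty$. For small $\varepsilon$, the function $\psi(X)=\psi_0(\zeta\cdot X)\chi(\varepsilon X)$ has its Fourier transform in $C_c^\infty(\Omega)$. Dominated convergence as $\varepsilon\to0$ gives

$$\int_{\mathbb R^2}\psi_0(Y)\frac{F(\arg Y)}{|Y|}\,dY=0.$$

So the Fourier transform of $F(\arg Y)/|Y|$ vanishes on $\Omega_\zeta$. In terms of the Fourier coefficients $F_n$, this transform is, away from the origin, the distribution

$$\frac{2\pi}{|\eta|}\sum_{n\in\mathbb Z}(-i)^{|n|}F_n\,e^{in\arg\eta}.$$

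This is the Hankel transform formula for trigonometric polynomials, extended by continuity in $L^1$.

Since $\Omega_\zeta$ is symmetric, the even and odd parts of the series vanish separately on an open set of full measure. The even part is a rotation of the even part of $F$, which is therefore zero. Up to a rotation and a constant, the odd part is the conjugate series of the odd part of $F$. Its Abel means tend to zero almost everywhere, so the conjugate function is zero. When the conjugate function of an $L^1$ function is integrable, its Fourier series is the conjugate series [17, Ch. VII, §4]. Hence $F=0$.

We have shown that, for almost every $\zeta$ and all $n\geq0$,

$$\int\frac{\overline{(\zeta\cdot u)}^{\,n}}{|\zeta\cdot u|^{n+1}}\,dm(u)=0.$$

Multiply by $(\zeta\cdot a)^n$, with $a\in\mathbb R^D$, and average over a standard complex Gaussian $\zeta$. The variable $\zeta\cdot a$ equals $(a\cdot u)(\zeta\cdot u)$ plus an independent circular Gaussian. The result is therefore

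$$\mathbb E|\zeta_1|^{n-1}\int(a\cdot u)^n\,dm(u)=0.$$

The expectation is finite and positive, also for $n=0$. All moments of $m$ vanish, so $m=0$. ∎

## C. The Cut Locus Affects a Null Set of Frequencies

### C.1 Cellular parametrization

*Definable* means globally subanalytic. We use dimension theory, definable choice and smooth cell decomposition [18]. A continuous map on $(0,1)^n$ with values in $\mathbb R^n$ is *cellular* if its $i$-th component depends only on the first $i$ variables and is strictly increasing in the $i$-th. Such maps are injective and are closed under composition.

We use the following form of the Yomdin–Gromov lemma. It is the theorem of Binyamini and Novikov [19], with the lower-dimensional charts discarded.

**Theorem ([19]).** *Let $X\subset(0,1)^n$ and $F:X\to\mathbb R^p$ be definable, with $F$ bounded, and let $r\geq1$. There are finitely many definable cellular maps $\phi_\alpha:(0,1)^n\to X$ whose images cover $X$ up to a set of dimension less than $n$, such that $\phi_\alpha$ and $F\circ\phi_\alpha$ are $C^r$ with bounded derivatives up to order $r$.*

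**Lemma 10.** *The images can be taken pairwise disjoint.*

*Proof.* We argue by induction on $n$, the case $n=0$ being trivial. Decompose into cells the set of points that $\phi_\alpha$ sends outside all earlier images, and discard the cells that are not open. Each remaining cell has the form $\{t'\in E,\ a_0(t')<t_n<a_1(t')\}$. The induction hypothesis for $(a_0,a_1)$ on $E$ gives maps $\lambda$ with disjoint images. The maps

$$(t',t_n)\mapsto\phi_\alpha\big(\lambda(t'),\,(1-t_n)a_0(\lambda(t'))+t_na_1(\lambda(t'))\big)$$

have all the required properties. ∎

### C.2 The background estimate

Let $Q\subset U$ be a closed cube in an analytic chart, identified with a cube of $\mathbb R^D$. For a Schwartz function $w$, define

$$T_{x,\rho}F=\rho^{-D}\int_Qw\Big(\frac{x'-x}{\rho}\Big)F(x')\,dx',$$

where $dx'$ is Lebesgue measure in the chart.

The next lemma rests on the principle that wave front sets of tame objects are isotropic; see [20] for an algebraic version. We need a form that is uniform in $y$.

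**Lemma 11.** *Let $g\in\mathcal G_{U,R}$ be analytic, $S\subset U$ compact and null, and $N\geq1$ an integer. There is an open set $\Omega\subset\operatorname{int}Q\times(\mathbb R^D\setminus\{0\})$ of full measure, whose fibers $\Omega_x$ are invariant under multiplication by nonzero reals, with the following property. If $\hat w\in C_c^\infty(\Omega_{x_0})$, there are neighborhoods $V$ of $x_0$ and $S'$ of $S$, and a constant $C$, such that*

$$|T_{x,\rho}\,k(d(\cdot,y))|\leq C\|k\|_{C^{N+D}}\,\rho^N$$

*for all $x\in V$, $y\in S'$, $0<\rho\leq1$ and $k\in C^\infty([0,R])$.*

*Proof.* *Step 1: parametrization.* The distance of a complete analytic metric is subanalytic, as in [21]. Indeed, its epigraph is the image of $\{(x,v,r):\|v\|_g\leq r\}$ under the proper analytic map $(x,v,r)\mapsto(x,\operatorname{Exp}_xv,r)$.

Cover $S$ by the interiors of finitely many closed analytic coordinate cubes $Q'\subset U$. Apply Lemma 10 to $d$ on each $Q'\times Q$, with the $y$ variables first and with order $N+D+1$. We obtain finitely many maps

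$$(s,t)\mapsto(y_\alpha(s),x_\alpha(s,t)),\qquad s,t\in(0,1)^D,$$

and write $d_\alpha(s,t)$ for the corresponding distance. These maps and their first derivatives extend continuously and definably to the closed cube.

The set $S_\alpha=y_\alpha^{-1}(S)\subset[0,1]^D$ is compact. It is also null, because the injective definable map $y_\alpha$ is a local diffeomorphism outside a null set.

*Step 2: the excluded frequencies.* Call an index $i$ *free at $t$* if $0<t_i<1$. Define

$$B_\alpha=\big\{(s,x_\alpha(s,t),\xi):\ s,t\in[0,1]^D,\ \ \xi\cdot\partial_{t_i}x_\alpha(s,t)=0\text{ for every free }i\big\}.$$

This set is definable. It is closed, because a free index stays free nearby. Let $E_\alpha$ be the projection to $(x,\xi)$ of its part over $S_\alpha$. This projection is closed by compactness. We claim that it is null.

Fix $s$ and an open face of the $t$-cube, and consider their contribution to $B_\alpha$. On a nonempty open part of any $C^2$ cell of this contribution, definable choice gives a $C^2$ function $t=t(x,\xi)$. There, the form $\xi\cdot dx$ vanishes. This part of the cell is isotropic in $T^*\mathbb R^D$, so it has dimension at most $D$. Thus every fiber of $B_\alpha$ over $s$ has dimension at most $D$.

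Now decompose $B_\alpha$ into $C^1$ cells, with $s$ first. Cells of dimension less than $2D$ have null projection to $(x,\xi)\in\mathbb R^{2D}$. A cell of dimension $2D$ projects submersively onto an open set of values of $s$. Its part over $S_\alpha$ is null in the cell, and so has null projection to $(x,\xi)$. This proves the claim. Let $\Omega$ be the complement of $\bigcup_\alpha E_\alpha$.

*Step 3: integration by parts.* For almost every $y\in Q'$, disjointness of the images and a change of variables express $T_{x,\rho}k(d(\cdot,y))$ as a sum of integrals

$$\rho^{-D}\int_{(0,1)^D}w\Big(\frac{x_\alpha(s,t)-x}{\rho}\Big)\,k(d_\alpha(s,t))\,\det\partial_tx_\alpha(s,t)\,dt.\tag{3}$$

There is at most one term for each $\alpha$, with $y_\alpha(s)=y$. The determinant is nonnegative because the map is cellular. If $y$ is close to $S$, compactness forces $s$ to be close to $S_\alpha$. By continuity in $y$, it suffices to bound (3) for such $s$.

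Let $K_\alpha=\{(s,t):s\in S_\alpha,\ x_\alpha(s,t)=x_0\}$. At each point of the compact set $K_\alpha\times\operatorname{supp}\hat w$, some free index $i$ has $\xi\cdot\partial_{t_i}x_\alpha\neq0$. Cover this set by finitely many open sets such that, on each of them and for one index $i$, this derivative is bounded away from zero and $t_i$ is bounded away from $0$ and $1$. Choose a smooth cutoff $\beta(s,t)$, equal to one near $K_\alpha$, such that they also cover $\operatorname{supp}\beta\times\operatorname{supp}\hat w$.

On the support of $1-\beta$, the distance $|x_\alpha-x|$ is bounded below for $s$ near $S_\alpha$ and $x$ near $x_0$. This part of (3) satisfies the bound because $w$ is a Schwartz function.

In the remaining part, write $w$ as a Fourier integral and insert a partition of unity in $(s,t,\xi)$ subordinate to the cover. In each term, integrate by parts $N+D$ times in the chosen variable $t_i$. There are no boundary terms, and each integration gains a factor $\rho$. This proves the bound. ∎

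## D. Proof of Proposition 6

The set $\mathcal F(\mathcal C)$ is relatively closed in $\mathcal G_{U,R}$. Indeed, if $g\notin\mathcal F(\mathcal C)$, compactness gives a finite subset of $U$ on which $\max|P^g_\theta|$ is bounded away from zero, uniformly in $\theta$. This persists for nearby metrics.

It therefore suffices to prove the following. Given an analytic $g\in\mathcal G_{U,R}$ and an integer $q\geq3$, there are smooth metrics $g_\rho\notin\mathcal F(\mathcal C)$ that equal $g$ outside a fixed compact set and converge to $g$ in $C^{q-1}$. Below, distances, cut loci and directions refer to $g$ unless stated otherwise. Let $\Lambda$ bound $|k_1'|$ and $|k_2'|$ on $\mathcal C$.

*Step 1: one test for each configuration.* Fix $\theta_0\in\mathcal C$. By Lemmas 7 and 8, and Lemma 11 with $S=S_{\theta_0}$ and $N=q+2$, there are a cube $Q$ and an interior point $x_0$ such that

$$m_{x_0,\theta_0}\neq0,\qquad b(x_0,\theta_0)=0,\qquad\Omega_{x_0}\text{ has full measure}.$$

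After a linear change of coordinates, Lemma 9 applies. It gives $\psi$, with $\hat\psi\in C_c^\infty(\Omega_{x_0})$, such that

$$A(x,\theta)=\int\Psi\,dm_{x,\theta},\qquad\Psi(u)=\int_0^\infty\psi(ru)\,dr,$$

satisfies $A(x_0,\theta_0)\neq0$.

Choose a nonzero smooth function $0\leq h\leq1$ supported in a small ball about the origin. We take the ball so small that $\hat h$ does not vanish on $\operatorname{supp}\hat\psi$, and that its diameter is at most one in each norm $g(x)$, $x\in Q$. Define $w$ by $\hat w(-\xi)=\hat\psi(\xi)/\hat h(\xi)$. Then $\hat w\in C_c^\infty(\Omega_{x_0})$ and

$$\Psi(u)=\int w(X)\int_0^\infty h(X+ru)\,dr\,dX.\tag{4}$$

In particular, $|\Psi(u)|\leq\|w\|_1$ for unit vectors $u$.

The measures of $\theta_0$ give no mass to $\operatorname{Cut}^*(x_0)$. The integrand defining $A$ is bounded, and is jointly continuous outside the closed relation $y\in\operatorname{Cut}^*(x)$. Hence $A$ is continuous at $(x_0,\theta_0)$. Since $b$ is upper semicontinuous, there are open neighborhoods $V$ of $x_0$ and $\mathcal U$ of $\theta_0$ on which

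$$|A(x,\theta)|>3\Lambda\|w\|_1\,b(x,\theta).\tag{5}$$

After shrinking them, Lemma 11 also gives

$$|T_{x,\rho}P^g_\theta|\leq C\rho^{q+2}\qquad(x\in V,\ \theta\in\mathcal U).\tag{6}$$

*Step 2: the perturbed metric.* Cover $\mathcal C$ by finitely many such sets $\mathcal U_i$, with associated $Q_i,V_i,h_i,w_i$. Choose points $x_i\in V_i$ successively. Each must avoid the sets $\operatorname{Cut}^*$ of the earlier points, and the complete geodesics extending the minimizing segments between earlier points. This excludes only a null set. As a result, no minimizing segment contains three of the points.

Using the chart of $Q_i$ for the $i$-th term, put

$$H_\rho(x)=\sum_ih_i\Big(\frac{x-x_i}{\rho}\Big),\qquad g_\rho=(1+\rho^qH_\rho)^2g.$$

For small $\rho$, these metrics belong to $\mathcal G_{U,R}$ and equal $g$ outside $\overline U$. They converge to $g$ in $C^{q-1}$ as $\rho\to0$.

*Step 3: the change in distance.* For $x,y\in U$, let

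$$e_\rho(x,y)=\rho^{-q-1}\big(d_{g_\rho}(x,y)-d(x,y)\big).$$

Let $\gamma$ and $\gamma^\rho$ be minimizing geodesics from $x$ to $y$ for $g$ and $g_\rho$. Comparing lengths, with $ds$ the arclength of $g$, gives

$$0\leq\frac1\rho\int_{\gamma^\rho}H_\rho\,ds\leq e_\rho(x,y)\leq\frac1\rho\int_\gamma H_\rho\,ds.\tag{7}$$

For small $\rho$, the segment $\gamma$ meets at most two bumps. Otherwise, a limit of such segments would contain three of the points $x_i$. Each bump has diameter at most $\rho$. Therefore

$$0\leq e_\rho\leq2.\tag{8}$$

This bound does not depend on the number of bumps.

Fix $i$, and define the closed set

$$Z_i=\operatorname{Cut}^*(x_i)\cup\{y:\ u(x_i,y)=u(x_i,x_l)\text{ for some }l\neq i\}.$$

We claim that, for fixed $X\in\mathbb R^D$ and $y_\rho\to y\in U\setminus Z_i$,

$$e_\rho(x_i+\rho X,y_\rho)\longrightarrow\int_0^\infty h_i\big(X+r\,u(x_i,y)\big)\,dr.\tag{9}$$

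The metrics converge in $C^2$. Both geodesics in (7) therefore converge in $C^1$ to the unique minimizing segment from $x_i$ to $y$. This segment avoids every other $x_l$ and does not return to $x_i$. So only an initial part of length $O(\rho)$ meets the support of $H_\rho$. After rescaling by $1/\rho$ about $x_i$, both geodesics converge locally uniformly to the ray $X+r\,u(x_i,y)$. Both bounds in (7) thus have the limit stated in (9).

*Step 4: conclusion.* Suppose that $P^{g_\rho}_{\theta_\rho}\equiv0$ along a sequence $\rho\to0$, with $\theta_\rho\in\mathcal C$. Pass to a subsequence with $\theta_\rho\to\theta=(k_1,k_2,\nu_1,\nu_2)$, and choose $i$ with $\theta\in\mathcal U_i$. We use the test of index $i$, and drop this index from $w$, $\Psi$ and $A$. For $a=1,2$, put

$$G_{a,\rho}(y)=\rho^{-q-1}\,T_{x_i,\rho}\big[k_{a,\rho}(d_{g_\rho}(\cdot,y))-k_{a,\rho}(d(\cdot,y))\big].$$

By (6),

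$$\int G_{1,\rho}\,d\nu_{1,\rho}-\int G_{2,\rho}\,d\nu_{2,\rho}=-\rho^{-q-1}T_{x_i,\rho}P^g_{\theta_\rho}=O(\rho).\tag{10}$$

By (8), $|G_{a,\rho}|\leq2\Lambda\|w\|_1$. By (4), (9) and dominated convergence,

$$G_{a,\rho}(y)\longrightarrow k_a'(d(x_i,y))\,\Psi(u(x_i,y))$$

uniformly on compact subsets of $U\setminus Z_i$. The limit is bounded by $\Lambda\|w\|_1$.

Split the integrals in (10) with a continuous cutoff equal to one near $Z_i$. Let $\rho\to0$, using the weak convergence of the measures, and then shrink the cutoff to $Z_i$. We obtain

$$|A(x_i,\theta)|\leq3\Lambda\|w\|_1\,(\nu_1+\nu_2)(Z_i).$$

Consider a piece $f$ of $\theta$, and a parameter $t$ that is not bad for $x_i$ but has $f(t)\in Z_i$. This parameter lies in one of finitely many level sets of the $C^1$ map $u(x_i,f(\cdot))$, at a point where the differential is nonzero. Such parameters form a null set. Hence $(\nu_1+\nu_2)(Z_i)\leq b(x_i,\theta)$, which contradicts (5).

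Thus $g_\rho\notin\mathcal F(\mathcal C)$ for all small $\rho$. This proves Proposition 6, and with it Theorem 1. ∎

## References

[1] N. Miolane, S. Holmes. Learning weighted submanifolds with variational autoencoders and Riemannian variational autoencoders. arXiv:1911.08147, 2019.

[2] X. Pennec. Intrinsic statistics on Riemannian manifolds: basic tools for geometric measurements. *J. Math. Imaging Vision* 25, 2006.

[3] C. Genovese, M. Perone-Pacifico, I. Verdinelli, L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40, 2012.

[4] E. Gassiat, S. Le Corff, L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 2022.

[5] J. Capitao-Miniconi, E. Gassiat, L. Lehéricy. Support and distribution inference from noisy data. arXiv:2304.09452, 2023.

[6] D. Healy, H. Hendriks, P. Kim. Spherical deconvolution. *J. Multivariate Anal.* 67, 1998.

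[7] S. Huckemann, P. Kim, J.-Y. Koo, A. Munk. Möbius deconvolution on the hyperbolic plane with application to impedance density estimation. *Ann. Statist.* 38, 2010.

[8] A. Q. Jaffe, L. V. Santoro, B. Sen. Nonparametric Riemannian empirical Bayes, and denoising measurements on manifolds. arXiv:2606.11183, 2026.

[9] N. Da Costa, C. Mostajeran, J.-P. Ortega. The Gaussian kernel on the circle and spaces that admit isometric embeddings of the circle. *Geometric Science of Information*, 2023.

[10] U. Nurgulan, S. Yoo, P. Phunyaphibarn, M. Sung. RW-Flow: one-step generation on compact manifolds via Wasserstein gradient flows. arXiv:2609.39271, 2026.

[11] P. Stefanov, G. Uhlmann. Boundary rigidity and stability for generic simple metrics. *J. Amer. Math. Soc.* 18, 2005.

[12] A. Homan, H. Zhou. Injectivity and stability for a generic class of generalized Radon transforms. arXiv:1502.06510, 2015.

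[13] M. Hirsch. *Differential Topology*. Springer, 1976.

[14] S. Helgason. *Geometric Analysis on Symmetric Spaces*. AMS, 1994.

[15] T. Sakai. *Riemannian Geometry*. AMS, 1996.

[16] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[17] A. Zygmund. *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.

[18] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[19] G. Binyamini, D. Novikov. The Yomdin–Gromov algebraic lemma revisited. *Arnold Math. J.* 7, 419–430, 2021.

[20] A. Aizenbud, V. Drinfeld. The wave front set of the Fourier transform of algebraic measures. *Israel J. Math.* 207, 2015.

[21] M. Buchner. Simplicial structure of the real analytic cut locus. *Proc. Amer. Math. Soc.* 64, 1977.
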